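\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Not}[Lem]{Notation}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Id}{\operatorname{I}}

\title{Learning Ideals below the Hilbert Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Király, Kreuzer and Theran learn a variety from as many generic samples as its Hilbert function prescribes in the degree where its ideal is generated. We show that far fewer samples can suffice, and we find the optimal number. For dimension $r$, codimension $c\ge2$ and degree $\delta\ge4(r+1)c$, the least number of generic points that determines every irreducible variety is exactly the number of $(a,b)\in\N\times\N^r$ with $a+c|b|\le\delta$. In the worst case, the Hilbert function is larger by a factor of asymptotically at least $c^r$. We attain the bound by a noise consistent estimator whose error is linear in the noise. It needs no information on dimensions or degrees, and it allows several components and any number of generic outliers.
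\end{abstract}

\section{Introduction}

This paper determines {\bf how many samples are needed to learn an algebraic variety}. The known answer is linear-algebraic. If the ideal of an irreducible variety $\calS\subseteq\K^n$ is generated in degree at most $d$, then $N\ge\dim\K[\calS]_{\le d}$ generic samples span the feature space of $\calS$, and the equations can be read off a kernel matrix. This is the sample size in the main results of Király, Kreuzer and Theran~\cite[Theorems 3 and 4]{KKT} on noise consistent learning, and also in the later theory of moment matrices~\cite{PPL}. It cannot be lowered if each equation is to be certified separately. However, the equations of a variety constrain each other, and the {\bf Hilbert function} $\dim\K[\calS]_{\le d}$ does not account for this.

We count {\bf deformations of the variety} instead of equations. A wrong variety that passes through a generic sample must be able to follow each sample point as it moves, and Castelnuovo theory limits the number of ways in which a variety can move. For dimension $r$, degree $\delta$ and codimension $c$ in the affine span, the resulting sample size is
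\[
F(r,\delta,c)=\#\{(a,b)\in\N\times\N^r:\ a+c|b|\le\delta\}\ \sim\ \frac{\delta^{r+1}}{(r+1)!\,c^r}\qquad(\delta/c\to\infty).
\]
We prove that $F(r,\delta+2c-2,c)$ samples always suffice, and that $F(r,\delta,c)$ is the {\bf exact threshold} when $c\ge2$ and $\delta\ge4(r+1)c$. For individual varieties we obtain smaller numbers, such as $3\delta+g$ for a curve of geometric genus $g$. The gain can be large: every irreducible surface of degree $240$ spanning $\K^{22}$ is learnt from $7371$ samples, while the Hilbert function asks for more than $1.8$ million on some of them. Finally, we give a {\bf noise consistent estimator} that works at these sample sizes and recovers the ideal in all degrees. Our results concern sample complexity; we do not claim that this estimator is fast.

\section{Samples and Deformations}

\subsection{The Sample Number of a Variety}

In this section varieties are complex unless stated otherwise. A property holds for \emph{generic} points if it holds on a dense Zariski open set. We write $\Id(T)_{\le d}$ for the polynomials of degree at most $d$ vanishing on $T$, and $\C[T]_{\le d}$ for the restrictions to $T$ of all polynomials of degree at most $d$.

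\begin{Def}
An irreducible variety $T\subseteq\C^n$ has \emph{type} $(r,\delta,c)$ if it has dimension $r$ and degree $\delta$, and its affine span has dimension $r+c$. Let $d(T)$ be the least $d\ge1$ for which $T$ is the zero set of $\Id(T)_{\le d}$, and put $\tau(T)=\dim\C[T]_{\le d(T)}$. For $r\ge1$, let $\widetilde T$ be a resolution of the projective closure of $T$, with canonical sheaf $\omega$ and pulled back hyperplane class $H$, and put
\[
a_m(T)=h^0\bigl(\widetilde T,\omega((r+m)H)\bigr).
\]
\end{Def}

The number $a_m(T)$ does not depend on the resolution. For a curve of geometric genus $g$, Riemann--Roch gives $a_2=3\delta+g-1$.

\begin{Not}
We use $F(r,\delta,c)$ as defined in the introduction for all integers $r\ge0$, $c\ge1$ and $\delta$. For $\delta=mc+\rho\ge0$ with $0\le\rho<c$,
\begin{equation}\label{eq:F}
F(r,\delta,c)=\sum_{b\in\N^r}(\delta+1-c|b|)_+=c\binom{m+r}{r+1}+(\rho+1)\binom{m+r}{r}.
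\end{equation}
\end{Not}

\begin{Def}\label{Def:nu}
The \emph{sample number} $\nu(T)$ of a variety of type $(r,\delta,c)$ is the smallest of the following numbers:
\begin{description}
\item[(a)] $\tau(T)+1$;
\item[(b)] $a_2(T)+1$, if $r\ge1$;
\item[(c)] $F(r,\delta,c)$, if $r,c\ge1$ and $\delta\ge4(r+1)c$.
\end{description}
\end{Def}

We will show that $T$ cannot pass through $\nu(T)$ generic samples by accident. For (a) this is the argument of~\cite{KKT}; the work lies in (b) and (c).

\subsection{Two Castelnuovo Bounds}

The first bound follows Harris' method for the geometric genus~\cite{Har81}.

\begin{Lem}\label{Lem:adjoint}
Let $T$ have type $(r,\delta,c)$ with $r\ge1$.
\begin{description}
\item[(i)] $a_2(T)\ge3\delta-1$.
\item[(ii)] If $c\ge1$ and $m\ge2$, then $a_m(T)<F(r,\delta+mc-2,c)$. In particular, $\nu(T)\le F(r,\delta+2c-2,c)$.
\item[(iii)] If $c\ge1$ and $\delta\ge4(r+1)c$, then $a_3(T)\le2F(r,\delta,c)-2$.
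\end{description}
\end{Lem}

\begin{proof}
Cut by general hyperplanes to obtain smooth irreducible varieties $\widetilde T=T_r\supset\dots\supset T_1$, and put $\beta_i(m)=h^0(\omega_{T_i}((i+m)H))$. For $i\ge2$, adjunction gives the exact sequence
\[
0\to\omega_{T_i}((i+m-1)H)\to\omega_{T_i}((i+m)H)\to\omega_{T_{i-1}}((i-1+m)H)\to0 .
\]
As $H$ is nef and big, Kawamata--Viehweg vanishing makes the last map surjective on sections for $m=2$. Thus $\beta_r(2)\ge\beta_1(2)\ge3\delta-1$, which is (i).

The sequence also gives $\beta_i(m)-\beta_i(m-1)\le\beta_{i-1}(m)$ for all $m$. On the curve $T_1$, Riemann--Roch gives
\[
\beta_1(m)-\beta_1(m-1)=\delta-\bigl(h^0(-mH)-h^0((-m-1)H)\bigr)=:\beta_0(m).
\]
This curve maps birationally onto a nondegenerate curve of degree $\delta$ in $\PP^{c+1}$. Castelnuovo's estimate~\cite[III.2]{ACGH} states that then $h^0(eH)-h^0((e-1)H)\ge\min(\delta,ec+1)$ for $e\ge0$. Hence $\beta_0(m)\le(\delta-1+mc)_+$ for $m\le0$. For $m\ge1$ we have $\beta_0(m)=\delta$, so the same inequality holds, and it is strict for $m\ge2$. All $\beta_i(m)$ vanish for $m\ll0$. Summation therefore yields, for $m\ge2$,
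\[
a_m(T)\le\sum_{b\in\N^r}\beta_0(m-|b|)<\sum_{b\in\N^r}(\delta-1+mc-c|b|)_+ ,
\]
which is (ii).

For (iii), let $m=\lfloor\delta/c\rfloor\ge4(r+1)$. Replacing $m$ by $m+3$ multiplies each binomial coefficient in~\eqref{eq:F} by at most $(1+\frac{r+1}{m})^3\le(5/4)^3<2$. So $a_3(T)<F(r,\delta+3c,c)<2F(r,\delta,c)$.
\end{proof}

The second bound treats varieties that move inside a fixed variety with one more dimension. Its proof specializes points into hyperplanes, as in the Horace method~\cite{Hir}.

\begin{Lem}\label{Lem:divisors}
Let $Y\subseteq\PP^n$ be irreducible, of dimension $r+1\ge1$ and degree at least $c\ge1$. Then $F(r,\delta,c)$ generic points of $Y$ lie on no closed subset $T\subset Y$ of pure dimension $r$ and degree at most $\delta$.
\end{Lem}

\begin{proof}
We allow $T=\emptyset$, of degree $0$. Chow varieties are projective, so the tuples lying on some such $T$ form a closed set. It is therefore enough to find one set of at most $F(r,\delta,c)$ points that lies on no such $T$. For $\delta<0$ take the empty set, and for $r=0$ take $\delta+1$ distinct points.

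Otherwise use induction on $r$ and $\delta$. Let $Z_1$ be such a set for $(Y,\delta-c)$. By Bertini's theorem, a general hyperplane section $Y'$ misses $Z_1$, is irreducible, and has the degree of $Y$. Let $Z_2$ be such a set for $(Y',\delta)$. Suppose that $T\supseteq Z_1\cup Z_2$. If $Y'$ is a component of $T$, the other components contain $Z_1$ and have total degree at most $\delta-c$. If it is not, then $T\cap Y'$ is a proper hyperplane section of $T$, so it has pure dimension $r-1$ and degree at most $\delta$, and it contains $Z_2$. Both cases are impossible. It remains to note that $F(r,\delta-c,c)+F(r-1,\delta,c)=F(r,\delta,c)$.
\end{proof}

\subsection{Sample Points are Dual to Deformations}

We now let each sample point move along a curve. This produces $N$ normal vector fields on a variety through the sample, and $N$ linear functionals dual to them. The central observation is that the functionals also annihilate all wedge products of the fields. The variety may be singular at the sample points and tangent to the curves.

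\begin{Prop}\label{Prop:key}
Let $C_1,\dots,C_N\subseteq\C^n$ be irreducible curves. Let $k$ be an algebraic closure of the function field of $C_1\times\dots\times C_N$, and let $p_i\in C_i(k)$ be the tautological points. Let $T\subset k^n$ be an irreducible variety over $k$, of type $(r,\delta,c)$ with $r\ge1$, which contains every $p_i$ and no $C_i$. Then:
\begin{description}
\item[(i)] $N\le a_2(T)$.
\item[(ii)] If $c\ge1$, then $2N-1\le a_3(T)$ or $N<F(r,\delta,c)$.
\end{description}
\end{Prop}

\begin{proof}
\emph{Step 1: the normal fields.}
Choose a complex point $o_i\in C_i\setminus T$ for each $i$. Choose generic complex linear coordinates $(t,y)=(t_1,\dots,t_r,y_1,\dots,y_{n-r})$. Then $t:T\to k^r$ is finite and $t_1$ is nonconstant on each $C_i$. Moreover $t$ is étale over each $t(o_i)$, because by Bertini's theorem a general $(n-r)$-plane through $o_i\notin T$ meets $T$ transversally in smooth points.

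The elements $z_i=t_1(p_i)$ form a transcendence basis of $k$ over $\C$. Put $\partial_j=\partial/\partial z_j$, so that $\partial_jp_i=0$ for $j\ne i$. Extend $\partial_j$ to the function field $k(T)$ by $\partial_jt=0$, and define
\[
v_j=(v_{j1},\dots,v_{j,n-r})=\partial_jy,\qquad \mu_{jl}=v_{j1}v_{l2}-v_{j2}v_{l1}.
\]
If $n-r=1$ we put $\mu_{jl}=0$. These functions are regular on the open set $T^\circ$ where $t$ is étale.

\emph{Step 2: their poles.}
Represent $H$ on $\widetilde T$ by the hyperplane at infinity. Let $L_m$ be the space of $g\in k(T)$ for which $g\,dt_1\wedge\dots\wedge dt_r$ has pole divisor at most $(r+m)H$. Then $\dim_kL_m=a_m(T)$ and $L_2\subseteq L_3$. We claim that
\begin{equation}\label{eq:poles}
v_{j1}\in L_2,\qquad\mu_{jl}\in L_3 .
\end{equation}
Near a point of $\widetilde T$, take étale coordinates $\zeta_1,\dots,\zeta_r$ and a local equation $h$ of $H$. Let $\partial_j'$ be the extension of $\partial_j|_k$ with $\partial_j'\zeta=0$. It preserves regular functions, and $\partial_j'-\partial_j$ is a $k(T)$-linear combination of the $\partial/\partial\zeta_a$. Hence the Jacobian determinant of $(t,y_1)$ with respect to $(\partial/\partial\zeta,\partial_j')$ is $v_{j1}\det(\partial t/\partial\zeta)$. Likewise, that of $(t,y_1,y_2)$ with respect to $(\partial/\partial\zeta,\partial_j',\partial_l')$ is $\mu_{jl}\det(\partial t/\partial\zeta)$. Every affine coordinate is a regular function divided by $h$. So each Jacobian matrix has the form $h^{-1}A+h^{-2}B$ with $A,B$ regular and $B$ of rank at most one. If its size is $s$, its determinant becomes regular after multiplication by $h^{s+1}$. Taking $s=r+1$ and $s=r+2$ proves~\eqref{eq:poles}.

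\emph{Step 3: the dual functionals.}
Fix $i$, and let $\Omega$ be the field of Puiseux series in $u$ over $k$. The Taylor series $P=\sum_{e\ge0}(\partial_i^ep_i)u^e/e!$ is a point of $C_i(\Omega)$ with $t_1(P)=z_i+u$. It is thus a generic point of $C_i$ over $k$. Consequently $P\notin T$, and $t$ is étale over $t(P)$.

By the going-down theorem for the finite map $t$, some irreducible curve in $T$ through $p_i$ maps onto the closure of $t(C_i)$. Since $t(p_i)$ is not a complex point, that closure is smooth at $t(p_i)$ with local parameter $u=t_1-z_i$. A branch of the curve at $p_i$ therefore gives a point $Q\in T^\circ(\Omega)$ with $t(Q)=t(P)$ and $Q|_{u=0}=p_i$. The vector $w=y(Q)-y(P)$ is nonzero, and its order $q$ in $u$ is a positive rational number. After a generic complex linear change of the $y$-coordinates, which we make for all $i$ at once, its first entry has order exactly $q$.

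Let $\partial_j$ act on the coefficients of Puiseux series. Put $D_j=\partial_j$ for $j\ne i$ and $D_i=\partial_i-d/du$. Then $D_jP=0$ for all $j$. The map $g\mapsto D_j(g(Q))-(\partial_jg)(Q)$ is a derivation on the local ring of $T$ at $Q$. It vanishes on $k$ and on $t$, and hence identically, as $t$ is étale there. This shows that
\[
v_j(Q)=D_jw .
\]
For $j\ne i$, the vector $v_j(Q)$ therefore has order at least $q$. The vector $v_i(Q)$ has order $q-1$, attained in its first entry. Every $\mu_{jl}(Q)$ has order at least $2q-1>q-1$, since $\mu_{ii}=0$. For $g$ regular on $T^\circ$, let $\lambda_i(g)$ be the coefficient of $u^{q-1}$ in $g(Q)$. These $k$-linear functionals satisfy
\begin{equation}\label{eq:dual}
\lambda_i(v_{j1})\ne0\iff i=j,\qquad\lambda_i(\mu_{jl})=0\quad\text{for all }j,l .
\end{equation}
In particular, the $v_{j1}$ are linearly independent over $k$. With~\eqref{eq:poles}, this proves (i).

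\emph{Step 4: the $v_j$ have rank at least two over $k(T)$.}
As the $y$-coordinates are generic, the pairs $(v_{j1},v_{j2})$ have rank two as well. Their $k$-span $V$ has dimension $N$. Fix $0\ne v\in V$ and put
\[
U_1=\{g\in k(T):gv\in V\},\qquad U_2=\{\det(v,v'):v'\in V\}.
\]
Both spaces are nonzero. They represent the kernel and the image of $\det(v,\cdot)$ on $V$, so their dimensions add up to $N$. Since $g\det(v,v')=\det(gv,v')$, all products of an element of $U_1$ with one of $U_2$ lie in the $k$-span $M$ of the $\mu_{jl}$. By Hopf's lemma~\cite[III.1]{ACGH}, the values of a bilinear map without zero divisors on $U_1\times U_2$, over an algebraically closed field, span a space of dimension at least $\dim U_1+\dim U_2-1$. Thus $\dim M\ge N-1$. By~\eqref{eq:dual}, $M$ meets the span of the $v_{j1}$ only in $0$, and by~\eqref{eq:poles} both lie in $L_3$. Hence $2N-1\le a_3(T)$.

\emph{Step 5: the $v_j$ have rank one over $k(T)$.}
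The $\partial/\partial t_a$ and the $\partial_j$ form a basis of the derivations of $k(T)$ over $\C$, and the Jacobian of $(t,y)$ in this basis has rank $r+1$. So $\C(t,y)$ has transcendence degree $r+1$. In other words, the smallest complex variety $Y$ containing $T$ is irreducible of dimension $r+1$. Its span has dimension at least $r+c$. The degree of an irreducible variety exceeds its codimension in its span, so $\deg Y\ge c$.

Let $(\xi_1,\dots,\xi_N)$ be the generic point of $T^N$ over $k$. Linear independence of the $v_{j1}$ gives $\det(v_{j1}(\xi_l))_{j,l}\ne0$. By the Jacobian criterion, the $N(r+1)$ elements $t_a(\xi_l)$, $y_1(\xi_l)$ are algebraically independent over $\C$. Thus $(\xi_1,\dots,\xi_N)$ lies in every dense open subset of $Y^N$ defined over $\C$. But all $\xi_l$ lie on $T$, which has degree $\delta$. The closed set in the proof of Lemma~\ref{Lem:divisors} is compatible with extension of the ground field, so that lemma gives $N<F(r,\delta,c)$.
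\end{proof}

\subsection{The Interpolation Theorem}

To make the proposition uniform in $T$, we note that $\nu(T)\le N$ bounds the degree $\delta$ of $T$. In case (a) this follows from $d(T)\le\tau(T)$ and Bézout's inequality $\delta\le d(T)^n$, in case (b) from Lemma~\ref{Lem:adjoint}(i), and in case (c) from $F(r,\delta,c)>\delta$. The varieties with $\nu(T)\le N$ are therefore the members of \emph{finitely many algebraic families}, along each of which the type and the numbers $\tau,a_2,a_3$ are constant. This is Noetherian induction on the Chow variety: resolve the generic member, and shrink the base using generic flatness and semicontinuity.

\begin{Thm}\label{Thm:interp}
Let $S_1,\dots,S_N\subseteq\C^n$ be irreducible varieties, not necessarily distinct, and let $(s_1,\dots,s_N)\in S_1\times\dots\times S_N$ be generic. Then every irreducible variety $T$ with $\nu(T)\le N$ that contains all the $s_i$ contains one of the $S_i$.
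\end{Thm}

\begin{proof}
We may assume that no $S_i$ is a point. First consider those $T$ with $\tau(T)<N$. Let $\phi_d$ be the feature map given by the monomials of degree at most $d$. For generic $s$, the rank of $\phi_d(s_1),\dots,\phi_d(s_i)$ is as large as possible for all $i,d\le N$. Take $d=d(T)$. The span of $\phi_d(T)$ has dimension $\tau(T)<N$, so some $\phi_d(s_i)$ is in the span of its predecessors. By maximality of the rank, so is all of $\phi_d(S_i)$. Hence $\Id(T)_{\le d}$ vanishes on $S_i$, and $S_i\subseteq T$.

Now fix one of the finitely many families $(T_b)_{b\in B}$ for which the number (b) or (c) of Definition~\ref{Def:nu} is at most $N$. Let $W$ be the constructible set of pairs $(s,b)$ such that $T_b$ contains every $s_i$ and no $S_i$. We must show that $W$ does not dominate $\prod S_i$. If it does, it contains a nonempty locally closed subvariety $W'$ which is étale over $\prod S_i$. Pick $(s^0,b^0)\in W'$ and irreducible curves $C_i\subseteq S_i$ through $s_i^0$ with $C_i\not\subseteq T_{b^0}$. Take a component through $(s^0,b^0)$ of the preimage of $\prod C_i$ in $W'$. By étaleness it is dominant and generically finite over $\prod C_i$. Its geometric generic point gives a member $T$ over $k$ that contains all $p_i$. This member contains no $C_i$, because containment is a closed condition that fails at $b^0$.

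Proposition~\ref{Prop:key}(i) now gives $N\le a_2(T)$, which excludes case (b). In case (c) we have $N\ge F(r,\delta,c)$, so part (ii) gives $a_3(T)\ge2F(r,\delta,c)-1$. This contradicts Lemma~\ref{Lem:adjoint}(iii).
\end{proof}

Taking all $S_i$ equal, we see that a variety of type $(r,\delta,c)$ with $r,c\ge1$ is the only one of its type through $F(r,\delta+2c-2,c)$ of its generic points. If $\delta\ge4(r+1)c$, then $F(r,\delta,c)$ points suffice. For $c=1$ both numbers equal $\binom{\delta+r+1}{r+1}$, the number of coefficients of one equation.

\subsection{The Bound is Sharp}

The extremal varieties are divisors on a rational normal scroll. From now on $\K$ is $\R$ or $\C$. The type and sample number of an irreducible real variety are those of its complex Zariski closure.

\begin{Thm}\label{Thm:sharp}
Let $r\ge1$, $c\ge2$ and $\delta\ge2c$, and write $F=F(r,\delta,c)$.
\begin{description}
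\item[(i)] There is a variety $\calS\subset\K^{r+c}$ of type $(r,\delta,c)$ such that $F-1$ generic points of $\calS$ lie on a second variety of that type. Hence, for $\delta\ge4(r+1)c$, the least number of generic points that determines every variety within this type is exactly $F$.
\item[(ii)] If $N\le F-2$, no Borel map from $(\K^{r+c})^N$ to the Chow variety returns $\calS$ on almost every point of $\calS^N$ for every $\calS$ of type $(r,\delta,c)$.
\end{description}
\end{Thm}

\begin{proof}
Write $\delta=mc+\rho$ with $0\le\rho<c$, so that $m\ge2$. Let $Y\cong\K^{r+1}$ be the image of
\[
(x,w_1,\dots,w_r)\mapsto(x,\dots,x^{c-1},\,w_1,\,xw_1,\,w_2,\dots,w_r).
\]
It is an affine chart of the bundle $\PP(\calO(c-1)\oplus\calO(1)\oplus\calO^{r-1})$ over $\PP^1$, whose hyperplane class $H$ and fibre $\Lambda$ satisfy $H^{r+1}=c$ and $H^r\Lambda=1$. The space $\calL$ of sections of $mH+\rho\Lambda$ is spanned by the monomials $x^aw^b$ with
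\[
b_0:=m-|b|\ge0,\qquad a\le(c-1)b_0+b_1+\rho .
\]
By the symmetry between $b_0$ and $b_1$, its dimension is $\sum_{|b|\le m}(cb_0+\rho+1)=F$. The system is free of base points and embeds $Y$. By Bertini's theorem, there is a dense open $\calG\subseteq\PP(\calL)$ whose members $f$ define smooth irreducible divisors and have degree $m$ in $w$. The variety $T_f=\{f=0\}\subset Y$ has degree $mc+\rho$. It lies in no hyperplane, since $f$ divides no nonzero polynomial of degree at most one in $w$. So $T_f$ has type $(r,\delta,c)$. By smoothness, its $\K$-points are Zariski dense as soon as there is one.

Claim (i): Let $\calS=\{w_1=x^{\delta-1}\}\subset Y$, which also has type $(r,\delta,c)$. Elements of $\calL$ have degree at most $\delta-m<\delta-1$ in $x$, so no nonzero one vanishes on $\calS$. Thus $\calL$ maps $\calS$ to a nondegenerate variety of positive dimension in $\PP^{F-1}$, and $F-1$ generic points of $\calS$ are zeros of a unique $[f]\in\PP(\calL)$. A general hyperplane is spanned by its intersection with such a variety. So the map from tuples to $[f]$ is dominant, and generically $[f]\in\calG$. Then $T_f\ne\calS$ is the second variety. The last assertion follows with Theorem~\ref{Thm:interp}.

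Claim (ii): Let $W$ be the set of $\K$-rational pairs $([f],s)$ such that $[f]\in\calG$, $s\in T_f^N$, and $s$ imposes independent conditions on $\calL$. It is nonempty: an $f\in\calG$ close to $w_1$ has a zero over $\K$, and only its scalar multiples in $\calL$ vanish on $T_f$. The set $W$ is a manifold, and its projections to $\PP(\calL)$ and to $Y^N$ are submersions. Suppose that a map as in (ii) exists, and let $E\subseteq W$ be the Borel set on which it sends $s$ to $T_f$. Fubini's theorem for the first projection shows that $E$ has full measure. The fibres of the second projection are open in projective spaces of dimension $F-1-N\ge1$, and each meets $E$ at most once. So $E$ is a null set, a contradiction.
\end{proof}

\section{Learning with Few Samples}

\subsection{The Learning Setup}

Let $\calS\subseteq\K^n$ be a nonempty algebraic set with irreducible components $\calS_1,\dots,\calS_\ell$. Each sample $s_i$ has a \emph{source}, which is either a component or the whole space $\K^n$; in the second case $s_i$ is an outlier. We assume that $s=(s_1,\dots,s_N)$ is generic in the product of the sources. This holds almost surely for independent samples that have densities on their sources. We observe $x=s+\varepsilon$, with arbitrary errors $\varepsilon$, and the sources are not revealed. Following~\cite{KKT}, an estimator $\widehat\calS$ is \emph{noise consistent} if $\Id(\widehat\calS)_{\le e}\to\Id(\calS)_{\le e}$ for every $e$ as $\varepsilon\to0$.

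It is not enough to estimate $\Id(\calS)_{\le d}$ and pass to the ideal generated, as in the last step of the proof of~\cite[Theorem 4]{KKT}. For example, perturb three points of a line in the plane. The conics through them converge to the conics containing the line, but the ideal they generate has no linear element unless the points are collinear. We therefore first move the data onto an exact configuration.

\subsection{Stratified Thresholding}

\begin{Def}
Let $z\in(\K^n)^N$. An irreducible complex variety $T$ is \emph{overfull} for $z$ if $z_i\in T$ for at least $\nu(T)$ indices $i$. Suppose that there are at most $N$ inclusion-minimal overfull varieties, and that each has Zariski dense $\K$-points. Then $\calR(z)$ denotes the set of $\K$-points of their union. Otherwise $\calR(z)=\emptyset$.
\end{Def}

Let $G(z)$ be the reduced Gröbner basis of $\Id(\calR(z))$ for a degree compatible term order. Overfull varieties belong to finitely many algebraic families. The uniform bounds for radicals~\cite{DS} and for Gröbner bases~\cite{Dube} therefore bound the degrees in $G(z)$ in terms of $n$ and $N$. We view $G(z)$ as a point of a fixed vector space, by listing for each monomial up to that degree the basis element with this leading term, or $0$ if there is none.

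The map $G$ is semialgebraic by the Tarski--Seidenberg theorem. Indeed, $\nu$ is constant on each family, inclusion is a first order condition, and the real points of $T$ are dense exactly when their real dimension is $\dim T$. The stratification theorem for semialgebraic maps~\cite[Section 4]{DM} now gives a finite partition of $(\K^n)^N$ into semialgebraic $C^1$-submanifolds, the \emph{strata}, with two properties: $G$ is $C^1$ on each stratum, and a stratum that meets the closure of another one has smaller dimension than that one. We fix such a partition. It depends only on $\K$, $n$ and $N$.

\begin{algorithm}[h]
\caption{Stratified thresholding.
\textit{Input:} data $x\in(\K^n)^N$, threshold $\eta>0$.
\textit{Output:} an algebraic set $\widehat\calS$ and a Gröbner basis of its ideal.}\label{Alg}
\begin{algorithmic}[1]
\STATE Among the strata at distance less than $\eta$ from $x$, choose one of least dimension.
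\STATE Let $z$ be a point of this stratum nearest to $x$. If there is none, let $z=x$.
\STATE Return $\widehat\calS=\calR(z)$ and $G(z)$.
\end{algorithmic}
\end{algorithm}

Singular value thresholding follows the same pattern, with the matrices of fixed rank as strata. As there, the threshold must lie between the noise level and a gap that depends on the noise-free sample.

\subsection{Noise Consistency}

\begin{Thm}\label{Thm:main}
Assume that each component $\calS_j$ is the source of at least $\nu(\calS_j)$ samples, and that $s$ is generic. Then there are constants $\eta_0>0$ and $\kappa_e$, depending on $s$, with the following property. Whenever $\|\varepsilon\|<\eta\le\eta_0$, the output of Algorithm~\ref{Alg} satisfies, for every $e\ge0$,
\[
\dim\Id(\widehat\calS)_{\le e}=\dim\Id(\calS)_{\le e},\qquad\|\widehat\Pi_e-\Pi_e\|\le\kappa_e\|\varepsilon\|,
\]
where $\widehat\Pi_e$ and $\Pi_e$ are the orthogonal projectors onto these spaces. In particular, an irreducible $\calS$ of type $(r,\delta,c)$ with $r,c\ge1$ is learnt noise consistently from $F(r,\delta+2c-2,c)$ samples, and from $F(r,\delta,c)$ samples if $\delta\ge4(r+1)c$.
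\end{Thm}

\begin{proof}
Apply Theorem~\ref{Thm:interp} to each subset of the sample. It shows that every variety overfull for $s$ contains a source, and hence some $\calS_j$. Each $\calS_j$ is itself overfull, and none contains another. So the minimal overfull varieties are the complex closures of the $\calS_j$, and $\calR(s)=\calS$.

Let $\Sigma$ be the stratum containing $s$. Choose $\eta_0$ so small that the closed ball $B$ of radius $2\eta_0$ about $s$ meets only strata whose closure contains $s$, that $B\cap\Sigma$ is compact, and that $G$ is Lipschitz on $B\cap\Sigma$. The elements of $G$ are monic, so by continuity we may also assume that their leading terms are constant there.

The stratum $\Sigma$ has distance less than $\eta$ from $x$. Any other stratum with this property meets $B$, so it has $s$ in its closure and has larger dimension. Step~1 therefore chooses $\Sigma$. By compactness, Step~2 finds a point $z\in B\cap\Sigma$, and $\|z-s\|\le2\|\varepsilon\|$.

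For each monomial of degree at most $e$ in the leading term ideal, fix a monomial multiple of an element of $G(z)$ with this leading term. These multiples form a basis of $\Id(\calR(z))_{\le e}$. The basis has constant size and is Lipschitz in $z$ on the compact set $B\cap\Sigma$. So the projector onto its span is Lipschitz too, which gives the estimate. The last assertion follows from Lemma~\ref{Lem:adjoint}(ii) and Definition~\ref{Def:nu}.
\end{proof}

By Theorem~\ref{Thm:sharp}(ii), for $c\ge2$ and $\delta\ge4(r+1)c$ no estimator can save more than one further sample, even if it is told the type and there is no noise.

\subsection{Comparison with the Kernel Method}

If $\calS$ is irreducible and its ideal is generated in degree at most $d$, then $\nu(\calS)\le\dim\K[\calS]_{\le d}+1$. So Theorem~\ref{Thm:main} never asks for more than one sample beyond~\cite{KKT}. That sample is the price of not being told $d$: five generic points of a generic conic are also five generic points of the plane. If $d$ is given, let $\calR(z)$ be the zero set of $\Id(z)_{\le d}$, with the same convention on density. The same proof then works for $N\ge\dim\K[\calS]_{\le d}$.

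Much of the gain is already visible in a single kernel matrix of low degree, if one only asks for $\calS$ to be a component of the zero set. The following comparison of Hilbert functions is of a familiar kind, see~\cite{Cha,Wal}.

\begin{Prop}
Let $\calS$ have type $(r,\delta,c)$ with $r,c\ge1$, and put $e=\lfloor(r+1)(\delta-1)/c\rfloor+1$. If $s$ consists of $N\ge\delta\binom{e+r}{r}$ generic points of $\calS$, then $\calS$ is the only component of the complex zero set of $\Id(s)_{\le e}$ that contains $s$. Moreover, $\delta\binom{e+r}{r}\le(r+2)^{r+1}F(r,\delta,c)$.
\end{Prop}

\begin{proof}
Chardin's bound~\cite{Cha} states that $\dim\C[\calS]_{\le e}\le\delta\binom{e+r}{r}$. So $\Id(s)_{\le e}=\Id(\calS)_{\le e}$. If $\calS$ is not a component of the zero set, that set contains an irreducible $Y\supset\calS$ of dimension $r+1$. Then $Y$ has the same span as $\calS$ and the same Hilbert function in degree $e$. The first difference of a Hilbert function is at least the Hilbert function of a general hyperplane section, and a nondegenerate curve in $\PP^c$ has Hilbert function at least $jc+1$ in degree $j$. Cutting $r$ times gives
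\[
\dim\C[Y]_{\le e}\ge F(r,ec,c)=\Bigl(1+\frac{ec}{r+1}\Bigr)\binom{e+r}{r}>\delta\binom{e+r}{r},
\]
a contradiction. Generic points of $\calS$ avoid the other components. For the last claim put $m=\lfloor\delta/c\rfloor$. Then $e\le(r+1)(m+1)$, so $\binom{e+r}{r}\le(r+2)^r\binom{m+r}{r}$, while $\delta\binom{m+r}{r}\le(r+1)F(r,\delta,c)$ by~\eqref{eq:F}.
\end{proof}

\section{Examples}

\subsection{A Multisecant Line}

Let $\delta>c\ge1$, and let $g$ be a real polynomial of degree $\delta-c+1$ with distinct real roots. Let $\calS$ be the product of $\K^{r-1}$ with the curve $x\mapsto(x,g,xg,\dots,x^{c-1}g)$. It has type $(r,\delta,c)$. The first coordinate axis meets it in exactly $\delta-c+1$ points, so the ideal needs a generator of degree $d\ge\delta-c+1$. Using only $x$, $g$ and the $r-1$ free coordinates, we find
\[
\dim\K[\calS]_{\le d}\ge\binom{\delta-c+r+2}{r+1}-1 .
\]
As $\delta\to\infty$, the right side is asymptotic to $c^rF(r,\delta,c)$. For $(r,\delta,c)=(2,240,20)$ it equals $1\,848\,223$, whereas $F=7371$.

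For this particular variety, the number $a_2$ does better still. The closure of $\calS$ is resolved by $\PP(E)$ with $E=\calO(\delta)\oplus\calO^{r-1}$ over $\PP^1$, whose canonical class is $-rH+(\delta-2)\Lambda$. Hence
\[
a_2(\calS)=h^0\bigl(\operatorname{Sym}^2E\otimes\calO(\delta-2)\bigr)=\binom{r+2}{2}\delta-\binom{r+1}{2}.
\]
So the sample size drops from order $\delta^{r+1}$ to order $\delta$.

\subsection{Rational Normal Curves}

Through $n+3$ generic points of $\C^n$ there passes a rational normal curve, and $F(1,n,n-1)=n+3$ for $n\ge3$. Theorem~\ref{Thm:interp} would therefore be false if Definition~\ref{Def:nu}(c) put no lower bound on $\delta$.

\section{Discussion}

\subsection{Related Work}

{\bf Learning varieties from generic samples} at the size given by the Hilbert function is the subject of~\cite{KKT,KKT2}, from which we take the problem and the notion of noise consistency. The same threshold appears in~\cite{CP,PPL}; see~\cite{BKSW} for an overview.
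{\bf Large sample methods} address a complementary regime. Debiased moment matrices are consistent under Gaussian noise as $N\to\infty$~\cite{UM,GMSS}, and~\cite{LRST} tests whether data lie near a variety of bounded dimension and degree.
{\bf Families of varieties} are the closest source of our methods. The number $3\delta+g-1$ is the classical dimension of the Severi variety~\cite{Har86}, and Proposition~\ref{Prop:key}(i) is a version of that count in any dimension. Eisenbud and Harris~\cite{EH} combined normal sheaves with Castelnuovo theory to compute the dimension of the Chow variety of curves, and our division into two cases is in their spirit. Lehmann~\cite{Leh} computed the dimension of the Chow variety of all cycles of given dimension and degree. In large degree it is governed by hypersurfaces in linear subspaces, so this parameter count does not show the factor $c^r$. The further ingredient that makes our bound exact is the inequality $2N-1\le a_3$.
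{\bf Interpolation} through general points of an ambient variety is studied in~\cite{PR,Lan,CLM}, where~\cite{PR,CLM} also use bounds of Castelnuovo type. The number of all intersection points of two curves, generic or not, is a different quantity, see~\cite{Chi}. We know of no earlier determination of the threshold in Theorem~\ref{Thm:sharp}.

\subsection{Conclusion and Outlook}

The number of samples needed to learn a variety is controlled by its deformations, and in large degree the hardest varieties of each type are found on rational normal scrolls. Two questions remain open. For $c\ge2$ and $2c\le\delta<4(r+1)c$, we have only placed the threshold between $F(r,\delta,c)$ and $F(r,\delta+2c-2,c)$. We also do not know whether the exact threshold can be reached in polynomial time.

\begin{thebibliography}{99}
\small
\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~Griffiths, J.~Harris. \emph{Geometry of Algebraic Curves I}. Springer, 1985.
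\bibitem{BKSW} P.~Breiding, S.~Kali\v{s}nik, B.~Sturmfels, M.~Weinstein. Learning algebraic varieties from samples. arXiv:1802.09436.
\bibitem{Cha} M.~Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. \emph{Bull. Soc. Math. France} 117, 1989.
\bibitem{CLM} N.~Chen, R.~Lazarsfeld, F.~Moretti. Connecting families of curves. arXiv:2609.20716.
\bibitem{Chi} L.~Chiantini, \L.~Farnik, G.~Favacchio, B.~Harbourne, J.~Migliore, T.~Szemberg, J.~Szpond. Intersection of curves in projective 4 space. arXiv:2511.15801.
\bibitem{CP} D.~Cifuentes, P.~Parrilo. Sampling algebraic varieties for sum of squares programs. arXiv:1511.06751.
\bibitem{DM} L.~van den Dries, C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{DS} L.~van den Dries, K.~Schmidt. Bounds in the theory of polynomial rings over fields. A nonstandard approach. \emph{Invent. Math.} 76, 1984.
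\bibitem{Dube} T.~Dubé. The structure of polynomial ideals and Gröbner bases. \emph{SIAM J. Comput.} 19, 1990.
\bibitem{EH} D.~Eisenbud, J.~Harris. The dimension of the Chow variety of curves. \emph{Compositio Math.} 83:291--310, 1992.
\bibitem{GMSS} A.~González-Sanz, G.~Mordant, Á.~Samperio, B.~Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
\bibitem{Har81} J.~Harris. A bound on the geometric genus of projective varieties. \emph{Ann. Scuola Norm. Sup. Pisa} (4) 8, 1981.
\bibitem{Har86} J.~Harris. On the Severi problem. \emph{Invent. Math.} 84, 1986.
\bibitem{Hir} A.~Hirschowitz. La méthode d'Horace pour l'interpolation à plusieurs variables. \emph{Manuscripta Math.} 50, 1985.
\bibitem{KKT} F.~Király, M.~Kreuzer, L.~Theran. Dual-to-kernel learning with ideals. arXiv:1402.0099.
\bibitem{KKT2} F.~Király, M.~Kreuzer, L.~Theran. Learning with cross-kernels and Ideal PCA. arXiv:1406.2646.
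\bibitem{Lan} A.~Landesman. Interpolation of varieties of minimal degree. arXiv:1605.01492.
\bibitem{Leh} B.~Lehmann. Asymptotic behavior of the dimension of the Chow variety. arXiv:1309.0880.
\bibitem{LRST} A.~Lerario, P.~Roos Hoefgeest, M.~Scolamiero, A.~Tamai. Testing the variety hypothesis. arXiv:2507.16705.
\bibitem{PPL} E.~Pauwels, M.~Putinar, J.-B.~Lasserre. Data analysis from empirical moments and the Christoffel function. arXiv:1810.08480.
\bibitem{PR} L.~Pirio, F.~Russo. On projective varieties $n$-covered by curves of degree $\delta$. arXiv:1109.3566.
\bibitem{UM} K.~Usevich, I.~Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. arXiv:1412.2291.
\bibitem{Wal} M.~Walsh. The polynomial method over varieties. arXiv:1811.07865.
\end{thebibliography}

\end{document}
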